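# NECESSARY AND SUFFICIENT CONDITIONS FOR DISTRIBUTION-FREE COMPLETE CONVERGENCE OF THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

> The kernel estimate of $E\{Y\mid X=x\}$ is known to converge completely at almost every $x$, for every distribution $\mu$ of $X$, if $Y$ is bounded, $h\to0$ and $nh^d/\log n\to\infty$. For each kernel in the class of Greblicki, Krzyżak and Pawlak, and each nonincreasing bandwidth sequence with $h\to0$ and $nh^d\to\infty$, we find all nondegenerate integrable laws of $Y$ that guarantee this conclusion. The criterion has two parts, one exact for absolutely continuous $\mu$ and the other for singular $\mu$. If $h=n^{-\beta/d}$, $0<\beta<1$, and the kernel is integrable, both reduce to $E|Y|^{(2-\beta)/(1-\beta)}<\infty$. For the same bandwidths and a nonintegrable kernel, a Cantor-type example shows that singular $\mu$ require strictly more than densities do.

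## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $R^d\times R$, and let $\mu$ be the distribution of $X$. Throughout, $E|Y|<\infty$ and $Y$ is not almost surely constant. The regression $m(x)=E\{Y\mid X=x\}$ is estimated by

$$m_n(x)=\sum_{i=1}^nY_iK((x-X_i)/h_n)\Big/\sum_{i=1}^nK((x-X_i)/h_n),$$

with $0/0=0$. The estimate converges *completely* at $x$ if $\sum_nP\{|m_n(x)-m(x)|>\varepsilon\}<\infty$ for every $\varepsilon>0$.

The bandwidths and the Borel kernel $K$ are to satisfy

$$h_1\ge h_2\ge\cdots,\qquad h_n\to0,\qquad nh_n^d\to\infty,\tag{1}$$

$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|).\tag{2}$$

Here $c_1,c_2>0$, the norm is $l_2$ or $l_\infty$, and $H$ is bounded and nonincreasing, with

$$H(r)>0\ \text{ for some } r>0,\qquad t^dH(t)\to0\ \text{ as } t\to\infty.\tag{3}$$

These are the kernels of Greblicki, Krzyżak and Pawlak [7], and they need not be integrable. Extending a theorem of Devroye [3], those authors proved complete convergence at almost all $(\mu)$ $x$, for every $\mu$, when $Y$ is bounded, $h_n\to0$ and

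$$\sum_n\exp(-\alpha nh_n^d)<\infty\quad\text{for all }\alpha>0.\tag{4}$$

They did not assume that $h_n$ is monotone. When it is, (4) is equivalent to $nh_n^d/\log n\to\infty$.

We determine how far this theorem can be improved under (1)–(3). Put

$$L(t)=\int_{\|u\|\le t}H(\|u\|)\,du,\qquad L_n=L(1/h_n),\qquad b_n=nh_n^dL_n,\tag{5}$$

$$G(y)=\sup_n\,n^{\min(1,\,y/b_n)},\qquad F(y)=\sup_n\,L_n^{-1}n^{\min(1,\,y/b_n)}.\tag{6}$$

The two conditions that matter are

$$E\{|Y|G(c|Y|)\}<\infty\quad\text{for some }c>0,\tag{7}$$

and

$$\frac{b_n\log(2+L_n)}{\log n}\to\infty,\qquad E\{|Y|F(c|Y|)\}<\infty\quad\text{for all }c>0.\tag{8}$$

Theorem 1 shows that (7) gives complete convergence almost everywhere for the singular part of $\mu$, and that (8) does so for the absolutely continuous part. Theorems 2 and 3 are the matching lower bounds. For *every* law of $Y$ violating one of the conditions, they give a joint distribution of the corresponding type for which complete convergence fails at every point of the support of $\mu$.

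Small balls have more mass under a singular distribution than under a density, so one might expect densities to be the least favourable case. For integrable kernels this is true. For nonintegrable kernels and power bandwidths it is false, as we show in Section 5.

## 2. Preliminaries and lemmas

Conditions (7) and (8) are unaffected if $b_n$ and $L_n$ are multiplied by factors bounded away from zero and infinity. After rescaling $K$ and $H$ we may therefore assume that

$$c_1H(\|x\|)\le K(x)\le H(\|x\|)\le1,\qquad K(x)\ge k_0>0\ \text{ for }\|x\|\le r.$$

The letter $C$ denotes constants that may change from line to line. We write $\lambda$ for Lebesgue measure, $\mu=\mu_a+\mu_s$ for the Lebesgue decomposition, and $S_t$ for the closed ball of radius $t$ about $x$. Let

$$K_n=K((x-X)/h_n),\qquad D_n(x)=EK_n,\qquad M_n(x)=nD_n(x).$$

The first lemma is Lemma 1 of [7].

**LEMMA 1.** *Let $K$ satisfy (2) and (3), and let $g$ be $\mu$ integrable. Then $E\{g(X)K_n\}/EK_n\to g(x)$ for almost all $(\mu)$ $x$.*

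It applies equally to the kernel $K^{3/2}$.

**LEMMA 2.** *For almost all $(\mu_s)$ $x$, $M_n(x)/b_n\to\infty$. For almost all $(\mu_a)$ $x$, $\liminf M_n(x)/b_n>0$ and $EK_n^{3/2}=O(h_n^d)$.*

**PROOF.** As $t\to0$, the ratio $\mu(S_t)/\lambda(S_t)$ tends to infinity almost everywhere $(\mu_s)$, and to a finite positive limit almost everywhere $(\mu_a)$; see [11, Chapter 7].

Suppose that the ratio is at least $a$ for $t\le\delta$. The level sets of $H(\|x-\cdot\|/h_n)$ are balls about $x$. Integration over the levels therefore gives $D_n(x)\ge c_1ah_n^dL(\delta/h_n)$. By (3),

$$L(1/h_n)-L(\delta/h_n)\le Ch_n^{-d}H(\delta/h_n)\to0.$$

Hence $\liminf M_n(x)/b_n\ge c_1a$.

If the ratio is at most $a'$ for all $t$, the same argument gives $EK_n^{3/2}\le a'h_n^d\int H(\|u\|)^{3/2}du$. This integral is finite by (3). ∎

The next proof uses the cone argument of Stone [13].

**LEMMA 3.** *For all $z\in R^d$, $s>0$ and $n$,*

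$$\mu\{x:K((x-z)/h_n)>sD_n(x)\}\le C/s.$$

**PROOF.** Divide the unit sphere into finitely many Borel sets of diameter at most 1. Let $\Gamma$ be the cone with vertex $z$ over one of them, and for $x\in\Gamma$ put $\Gamma_x=\{x'\in\Gamma:\|x'-z\|\le\|x-z\|\}$. The triangle inequality gives $\|x-x'\|\le\|x-z\|$ for $x'\in\Gamma_x$, whence

$$D_n(x)\ge c_1K((x-z)/h_n)\,\mu(\Gamma_x).$$

If $x$ lies in the set in question, then $\mu(\Gamma_x)<1/(c_1s)$. These sets $\Gamma_x$ are nested and cover the part of that set lying in $\Gamma$. Now sum over the cones. ∎

With the maximum of the empty set taken as 0, define

$$N(y)=\max\{n:b_n\le y\},\qquad F_0(y)=\max\{n/L_n:b_n\le y\},$$

$$J(y)=\{n:N(y)<n\le2N(y)\}.$$

Since $b_n\to\infty$, both functions are finite. Clearly $N\le G$ and $F_0\le F$.

**LEMMA 4.** *The sequence $v_n=b_n/n$ is nonincreasing and tends to zero, and*

$$1\le L_{n'}/L_n\le C(v_n/v_{n'})^{1/2}\quad\text{for }n\le n'.\tag{9}$$

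*Moreover, $y/N(y)\to0$ as $y\to\infty$. Whenever $N(y)\ge1$,*

$$y<b_n\le2y\ \text{ for }n\in J(y),\qquad y\le CN(y),\qquad N(y)^{1/2}\le CF_0(y),\tag{10}$$

$$\max_{b_n\le y}\Big(\frac y{b_n}\Big)^{1/2}\frac n{L_n}\le CF_0(y),\qquad\sum_{b_n\le y}\frac1{L_n}\le CF_0(y),\qquad yF_0(y)\le C\sum_{b_n\le2y}\frac{b_n}{L_n}.\tag{11}$$

**PROOF.** The first assertion follows from $v_n=\int_{\|u\|\le1}H(\|u\|/h_n)\,du$.

By (3), $L(st)\le L(t)+C\log s$ for $s\ge1$. With $s=h_n/h_{n'}$ and $\rho=L_{n'}/L_n$ we get $\rho\le Cs^{d/3}$. Thus $\rho^2\le Cs^d/\rho=Cv_n/v_{n'}$, which is (9).

Write $N=N(y)$. For $n\in J(y)$ we have $y<b_n\le2Nv_N\le2y$. In particular $y/N<2v_N$, so $y/N$ is bounded and tends to zero. By (9), $L_N\le Cv_N^{-1/2}\le CN^{1/2}$. Since $F_0(y)\ge N/L_N$, this completes (10).

If $b_n\le y$, then $n\le N$ and $v_N\le v_n\le y/n<2Nv_N/n$. Therefore

$$y/b_n\le2N/n,\qquad 1/L_n\le C(N/n)^{1/2}/L_N.$$

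These bounds give the first two inequalities in (11), and also $F_0(y)\le CN/L_N$. For $n\in J(y)$ we have $v_N\le2v_n$, hence $L_n\le CL_N$. Summing $b_n/L_n$ over $J(y)$ gives the third inequality. ∎

The upper bounds rest on a truncation in the manner of Fuk and Nagaev [6].

**LEMMA 5.** *Let $\xi_{n1},\dots,\xi_{nn}$ be independent copies of an integrable variable $\xi_n$, and let $|\xi_n|\le\zeta_n$. Suppose that, for every rational $\eta>0$,*

$$\sum_nnP\{\zeta_n>\eta\}<\infty,\qquad R_n:=nE\{\zeta_n(n^{\min(1,\,\zeta_n/\eta)}-1)\}\to0.\tag{12}$$

*Then $\sum_i(\xi_{ni}-E\xi_{ni})\to0$ completely.*

**PROOF.** Let a prime denote truncation, $\xi'=\xi I_{\{|\xi|\le\eta\}}$. The probabilities that truncation changes the $n$th row are summable, and $n|E\xi_n-E\xi_n'|\le R_n/(n-1)\to0$.

Take $s=\pm\eta^{-1}\log n$. Since $e^u-1-u\le|u|(e^{|u|}-1)$,

$$\log E\exp\Big(s\sum_i(\xi_{ni}'-E\xi_{ni}')\Big)\le nE\{e^{s\xi_n'}-1-s\xi_n'\}\le|s|R_n.$$

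Once $R_n\le\eta$, Markov's inequality gives $P\{|\sum_i(\xi'_{ni}-E\xi'_{ni})|>3\eta\}\le2n^{-2}$. ∎

For the lower bounds, let $Y'$ be a conditionally independent copy of $Y$ given $X$.

**LEMMA 6.** *Let $j\in\{1,\dots,n\}$, $0<\theta\le1$ and $w>0$. If $nP\{|Y-Y'|K_n\ge w\}\ge\theta j$, then for every real $a$,*

$$P\Big\{|m_n(x)-a|\ge\frac{jw}{2j+4M_n(x)}\Big\}\ge(\theta/22)^j.$$

**PROOF.** Take independent triples $(X_i,Y_i,Y_i')$ and write $K_{ni}=K((x-X_i)/h_n)$. Let $m_n'$ be the estimate computed from the $Y_i'$. Using independent coin tosses, mark some of the indices with $|Y_i-Y_i'|K_{ni}\ge w$, in such a way that each index is marked with probability $\pi=\theta j/n$. Exactly $j$ indices are marked with probability

$$\binom nj\pi^j(1-\pi)^{n-j}\ge(\theta/e)^j.$$

Given which $j$ indices are marked, the sum of the unmarked $K_{ni}$ has mean at most $M_n(x)$, because $n-j\le n(1-\pi)$. Thus $\sum_iK_{ni}\le j+2M_n(x)$ with conditional probability at least $1/2$.

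Given the marks, the $X_i$ and the $|Y_i-Y_i'|$, the signs of the nonzero differences $Y_i-Y_i'$ are independent and symmetric. With probability $2^{-j}$, all marked terms of $\sum_i(Y_i-Y_i')K_{ni}$ have the sign of the sum of the other terms, where zero counts as positive. Hence

$$P\{|m_n(x)-m_n'(x)|\ge jw/(j+2M_n(x))\}\ge\tfrac12\big(\theta/(2e)\big)^j.$$

The two estimates have the same law, so the probability in the lemma is at least half of this bound. It remains to note that $8e<22$. ∎

Finally, let $Y^*$ be an independent copy of $Y$, and put

$$t(y)=yP\{|Y-Y^*|\ge y\}.$$

This function is bounded. Since $Y$ is nondegenerate, we can fix $y_0>0$ with $t(y_0)>0$. For large $y$ we have $P\{|Y^*|\le y\}\ge1/2$, and so

$$P\{|Y|\ge2y\}\le2t(y)/y.\tag{13}$$

**LEMMA 7.** *Let $\Phi$ and $\Psi$ be finite, nonnegative and nondecreasing, with $\Phi(y)\le\Psi(y)+Ct(y)^{-1/2}$ for all large $y$ such that $t(y)>0$. If $E|Y|^{3/2}$ and $E\{|Y|\Psi(|Y|)\}$ are finite, then so is $E\{|Y|\Phi(|Y|/4)\}$.*

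**PROOF.** Let $y=2^i$ be large. By (13), the event $\{2y\le|Y|<4y\}$ has probability at most $2t(y)/y$. On this event,

$$|Y|\Phi(|Y|/4)\le|Y|\Psi(|Y|)+Cy\,t(y)^{-1/2}.$$

The last terms contribute at most $C\sum_it(2^i)^{1/2}$ to the expectation. This sum is finite because $t(y)=O(y^{-1/2})$. ∎

## 3. Consistency

**THEOREM 1.** *Let (1)–(3) hold, and let $\mu$ be arbitrary. Under (7), $m_n(x)\to m(x)$ completely for almost all $(\mu_s)$ $x$. Under (8), the same is true for almost all $(\mu_a)$ $x$.*

**PROOF.** Divide the numerator and the denominator of $m_n(x)$ by $M_n=M_n(x)$. The denominator then has mean 1, and by Lemma 1 the mean of the numerator tends to $m(x)$ almost everywhere. By Lemma 5 it suffices to verify (12) for

$$\zeta_n=ZK_n/M_n,\qquad Z=\max(1,|Y|).$$

Fix a rational $\eta>0$.

*The singular part.* Let $c$ be as in (7). Then $G$ is finite at some positive point, so $\log n/b_n$ is bounded. It follows that $1\le G(y)\le e^{Cy}$ and $E\{ZG(cZ)\}<\infty$.

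Let $0<\delta\le c$. By Lemma 2, for almost all $(\mu_s)$ $x$ we eventually have $\zeta_n/\eta\le\delta Z/b_n$. Lemma 1 then gives

$$\limsup R_n\le E\{Z(G(\delta Z)-1)\mid X=x\}.$$

As $\delta$ decreases to zero along a sequence, the right side tends to zero almost everywhere by dominated convergence. Thus $R_n\to0$.

The sets $E_l=\{x:c\eta M_n(x)\ge b_n\text{ for all }n\ge l\}$ cover almost all $(\mu_s)$ points. Let $x\in E_l$ and $n\ge l$. The inequality $\zeta_n>\eta$ means that $K_n>(\eta n/Z)D_n(x)$, and it implies $b_n\le cZ$. By Fubini's theorem and Lemma 3,

$$\int_{E_l}\sum_{n\ge l}nP\{\zeta_n>\eta\}\,\mu(dx)\le C\eta^{-1}E\{ZN(cZ)\}<\infty.$$

So the series in (12) converges almost everywhere $(\mu_s)$.

*The absolutely continuous part.* For fixed $y$, the first condition in (8) gives $n^{y/b_n}=(2+L_n)^{\delta_n}$ with $\delta_n\to0$. Hence, for large $n$,

$$(n^{y/b_n}-1)/L_n\le\delta_n(1+L_n)/L_n\to0.\tag{14}$$

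In particular $F$ is finite, and $E\{ZF(cZ)\}<\infty$ for all $c$. By Lemma 2, for almost all $(\mu_a)$ $x$ there is an integer $c$ such that eventually $c\eta M_n\ge b_n$. Then $\zeta_n/\eta\le cZK_n/b_n$.

By (3), $\lambda\{u:K(u)>s\}\le C/s$, and this set is empty for $s\ge1$. For every integer $c$, (11) therefore gives

$$\int_{R^d}\sum_nnP\{cZK_n>b_n\}\,dx\le Cc\,E\Big\{Z\sum_{b_n\le cZ}\frac1{L_n}\Big\}\le Cc\,E\{ZF(cZ)\}<\infty.$$

Thus the series in (12) converges almost everywhere $(\mu_a)$.

To bound $R_n$, put $\phi_n(y,k)=(n^{\min(1,\,ky/b_n)}-1)/L_n$ for $0\le k\le1$. By convexity,

$$\phi_n(y,k)\le\begin{cases}k(n^{y/b_n}-1)/L_n,&y\le b_n,\\ (ky/b_n)^{1/2}\,n/L_n,&y>b_n.\end{cases}\tag{15}$$

By (6) and (11), both bounds are at most $Ck^{1/2}F(y)$. For large $n$,

$$R_n\le c\eta\,h_n^{-d}E\{ZK_n\phi_n(cZ,K_n)\}.$$

Let $\tau$ be an integer. The contribution of $\{Z\le\tau\}$ tends to zero by (14), (15) and Lemma 2. On $\{Z>\tau\}$ use Lemma 2, and Lemma 1 with the kernel $K^{3/2}$. We obtain

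$$\limsup R_n\le C\,E\{ZF(cZ)I_{\{Z>\tau\}}\mid X=x\},$$

where $C$ may depend on $x$ and $\eta$ but not on $\tau$. Letting $\tau\to\infty$ finishes the proof. ∎

## 4. Lower bounds

For (8), the simplest joint distribution already provides the example.

**THEOREM 2.** *Let (1)–(3) hold and let (8) fail. Let $X$ be uniform on $[0,1]^d$ and independent of $Y$. Then $m_n(x)$ does not converge completely at any $x\in[0,1]^d$.*

**PROOF.** We assume complete convergence at some $x$ in the cube and derive (8). For large $n$,

$$M_n\le nh_n^dL(\sqrt d/h_n)\le Cb_n,\qquad nP\{K_n\ge k_0\}\ge\gamma b_n/L_n,$$

with a constant $\gamma>0$.

Fix $\delta\in(0,1]$. For $y_0\le y\le\delta b_n$ with $t(y)>0$, apply Lemma 6 with

$$j=\lceil\delta b_n/y\rceil\le2\delta b_n/y,\qquad w=k_0y,\qquad\theta=22t(y)/(BL_n).$$

Here $B\ge44/\gamma$ is a constant so large that $\theta\le1$ for all $y$ and $n$. Since $v_n\to0$, we have $j\le n$ for large $n$, uniformly in $y$. The deviation in Lemma 6 is at least $k_0y/(2+Cy/\delta)$, hence at least some $\varepsilon=\varepsilon(\delta)>0$. For large $n$ we thus have

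$$P_n:=P\{|m_n(x)-m(x)|\ge\varepsilon\}\ge\Big(\frac{t(y)}{BL_n}\Big)^{\lceil\delta b_n/y\rceil},\qquad y_0\le y\le\delta b_n.\tag{16}$$

First take $y=\delta b_n$. Since $\sum P_n<\infty$, (13) gives

$$\sum_n(b_n/L_n)P\{|Y|\ge2\delta b_n\}<\infty.$$

As $\delta$ is arbitrary, (11) and (10) yield

$$E\{|Y|F_0(c|Y|)\}<\infty\ \text{ for all }c,\qquad E|Y|^{3/2}<\infty.\tag{17}$$

Next choose $n_1=n_1(\delta)$ such that (16) holds from $n_1$ on and $\sum_{n\ge n_1}P_n\le1$. Let $y\ge y_0$, $t(y)>0$ and $n>\max(n_1,N(y/\delta))$. Then (16) applies to every $n'$ with $n<n'\le2n$. Because $BL_n/t(y)\ge22$ and $(\log u)/u$ decreases for $u\ge e$, (9) gives

$$b_{n'}\log\frac{BL_{n'}}{t(y)}\le b_{n'}\frac{L_{n'}}{L_n}\log\frac{BL_n}{t(y)}\le Cb_n\log\frac{BL_n}{t(y)}.$$

Summing (16) over these $n'$ and taking logarithms, we get

$$y\log n\le C_1\delta\,b_n\log(BL_n/t(y)),\tag{18}$$

with $C_1$ independent of $\delta$. With $y=y_0$ and $\delta$ arbitrary, this proves the first condition in (8). By (14), $F$ is finite.

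Given $c$, choose $\delta$ with $c\delta\le1/2$ and $C_1c\delta\le1/2$. Let $y$ be large, with $t(y)>0$. We bound the $n$th term in the definition of $F(cy)$.

- If $n>N(y/\delta)$, it is at most $Ct(y)^{-1/2}$, by (18).
- If $b_n\le y/\delta$, it is at most $F_0(y/\delta)$.
- Otherwise it is at most $N(y/\delta)^{1/2}/L_1\le CF_0(y/\delta)$, by (10).

Hence $F(cy)\le CF_0(y/\delta)+Ct(y)^{-1/2}$. By (17) and Lemma 7, $E\{|Y|F(c|Y|/4)\}<\infty$. Since $c$ is arbitrary, (8) holds. ∎

The example for (7) gathers the mass into small clusters. At selected sample sizes, a single cluster then carries a fixed fraction of the total kernel weight, even when the kernel is not integrable.

**THEOREM 3.** *Let (1)–(3) hold, and let $\Lambda$ be a nondegenerate law with finite mean for which (7) fails. There are a pair $(X,Y)$, with $Y$ distributed as $\Lambda$ and $\mu$ singular on $[0,1]^d$, and an $\varepsilon>0$, such that*

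$$\sum_nP\{|m_n(x)-m(x)|\ge\varepsilon\}=\infty$$

*for every $x$ in the support of $\mu$.*

**PROOF.** *The measure.* Start with a closed dyadic cube $T_0\subset[0,1]^d$. At stage $k$ we are given a finite union $T_{k-1}$ of closed dyadic cubes, and we put $A_k=1/\lambda(T_{k-1})$. Tile $T_{k-1}$ by finitely many dyadic cubes, called cells, which may have different sizes. Shrink each cell $Q$ about its centre to a cube $Q^*$, using a common factor $2^{-u_k}$, where $u_k$ is a positive integer. Let $T_k$ be the union of the cubes $Q^*$.

The uniform distributions on the sets $T_k$ converge weakly to a measure $\mu$. Its support $T=\bigcap T_k$ has Lebesgue measure zero, and

$$\mu(Q)=\mu(Q^*)=A_k\lambda(Q)$$

for each cell of stage $k$.

Let $x\in T$ lie in the cell $Q$ of stage $k$, and write $A=A_k$. Let $Q'$ be another cell of that stage, with side $\ell$. Every $z\in Q'^*$ satisfies $\|x-z\|\ge\ell/4$. Hence $\|x-z'\|\le\kappa\|x-z\|$ for all $z'\in Q'$, where $\kappa=1+4\sqrt d$. It follows that

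$$D_n(x)\le A\lambda(Q)+A\int_{[0,1]^d}H\Big(\frac{\|x-z'\|}{\kappa h_n}\Big)dz'\le A(\lambda(Q)+\kappa^dv_n).$$

For large $s$, let $\sigma(s)$ be the unique volume of a dyadic cube lying in $[s/N(s),\,2^ds/N(s))$. By Lemma 4, $\sigma(s)\to0$ as $s\to\infty$. If $\lambda(Q)=\sigma(s)$ and $n\in J(s)$, then (10) gives

$$n\mu(Q)\ge As,\qquad M_n(x)\le C_0As,\tag{19}$$

where $C_0$ depends only on $d$.

Each stage will use finitely many sample sizes $n$. We take $u_k$ so large that every $Q^*$ has diameter at most $rh_n$ for these $n$. Then $K_n\ge k_0$ whenever $X\in Q^*$. It remains to choose the tilings and the conditional law of $Y$.

*Case 1: $E\{|Y|N(c|Y|)\}=\infty$ for every $c>0$.* Let $p_i=P\{2^i\le|Y|<2^{i+1}\}$. At stage $k$ put

$$s_i=2^i/A,\qquad q_i=2^iN(s_i)p_i.$$

The assumption, with $c=1/(2A)$, gives $\sum_iq_i=\infty$. Choose $i_k\ge k+1$ larger than all indices used earlier, and so large that

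- $N(s_{i_k})\ge k$ and $P\{|Y|\le2^{i_k-1}\}\ge1/2$;
- $T_{k-1}$ can be tiled by dyadic cubes of volume $\sigma(s_i)$, for each $i\ge i_k$.

Group the indices $i\ge i_k$ with $p_i>0$ into the finite sets $I_\sigma=\{i:\sigma(s_i)=\sigma\}$, and let $W_\sigma=\sum_{i\in I_\sigma}q_i$.

Go through the volumes $\sigma$ in decreasing order. From what remains of $T_{k-1}$, cut out $\lfloor W_\sigma/(A\sigma)\rfloor$ cells of volume $\sigma$, or as many as are left. Since $\sum W_\sigma=\infty$ and $\sum\sigma<\infty$, the set $T_{k-1}$ is exhausted after finitely many steps. The cells of volume $\sigma$ have total $\mu$ measure at most $W_\sigma$.

The indices used at stage $k$ are those whose group received a cell. For such an index $i\in I_\sigma$ and for $x\in T$, put $g_i(x)=p_i/W_\sigma$ if the stage $k$ cell of $x$ has volume $\sigma$, and $g_i(x)=0$ otherwise. Then

$$\int g_i\,d\mu\le p_i,\qquad\sum_{i\text{ used at stage }k}2^iN(s_i)g_i(x)=1.\tag{20}$$

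In particular, summing over all stages, $\sum_ig_i(x)\le\sum_k2^{-i_k}\le1/2$.

Let $\Lambda_i$ be $\Lambda$ conditioned on $2^i\le|y|<2^{i+1}$. By (20), the measure $\Lambda'=\Lambda-\sum_i(\int g_i\,d\mu)\Lambda_i$ is nonnegative. Given $X=x$, let $Y$ have the law

$$\sum_ig_i(x)\Lambda_i+\Big(1-\sum_ig_i(x)\Big)\frac{\Lambda'}{\Lambda'(R)}.$$

The marginal law of $Y$ is then $\Lambda$. Moreover $P\{|Y'|\le2^{i_1-1}\mid X\}\ge1/4$, so that

$$P\{|Y-Y'|\ge2^{i-1}\mid X\}\ge g_i(X)/4.$$

Fix $x\in T$, an index $i$ of stage $k$ with $g_i(x)>0$, and $n\in J(s_i)$. By (19) and (20), Lemma 6 applies with $j=1$, $w=k_02^{i-1}$ and $\theta=2^ig_i(x)/4$. With $\varepsilon=k_0/(4+8C_0)$ it gives

$$P\{|m_n(x)-m(x)|\ge\varepsilon\}\ge2^ig_i(x)/88.$$

The sets $J(s_i)$ of stage $k$ are disjoint by (10), and $J(s_i)$ consists of $N(s_i)$ integers greater than $k$. By (20), the terms of the series with $n>k$ therefore sum to at least $1/88$. This holds for every $k$, so the series diverges.

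*Case 2: $E\{|Y|N(c_0|Y|)\}<\infty$ for some $c_0>0$.* By (10), $EY^2<\infty$. We take $Y$ independent of $X$. Fix $B\ge44$ such that $22t(y)\le B$ for all $y$.

We claim that for each $A\ge1/c_0$ there are arbitrarily large $s$ such that

$$N(s)\,(t(y)/B)^{2As/y}\ge1\quad\text{for some }y\in[y_0,As].\tag{21}$$

Suppose that this fails for some $A$. Put $s=b_n$ and use $N(b_n)\ge n$. For all $n$ beyond some $n_0$ we get

$$n^{y/(2Ab_n)}\le B/t(y)\qquad\text{whenever }y_0\le y\le Ab_n\text{ and }t(y)>0.$$

The choice $y=y_0$ shows that $\log n/b_n$ is bounded, so $G$ is finite. For every $y\ge y_0$ with $t(y)>0$ we obtain

$$G(y/(4A))\le n_0+N(y/A)+(B/t(y))^{1/2}.$$

Lemma 7 now yields (7), contrary to assumption. This proves the claim.

Choose $T_0$ so small that $A_1\ge1/c_0$. At stage $k$, take $s$ and $y$ satisfying (21) with $A=A_k$. Let $s$ be so large that $N(s)\ge\max(k,\lceil As/y_0\rceil)$ and that $T_{k-1}$ can be tiled by cells of volume $\sigma(s)$. Use this tiling.

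For $x\in T$ and $n\in J(s)$, (19) allows us to apply Lemma 6 with

$$j=\lceil As/y\rceil\le2As/y,\qquad w=k_0y,\qquad\theta=22t(y)/B.$$

With $\varepsilon=k_0y_0/(2+4C_0y_0)$ it gives

$$P\{|m_n(x)-m(x)|\ge\varepsilon\}\ge(t(y)/B)^{2As/y}\ge1/N(s).$$

For every $k$, the terms with $n>k$ thus sum to at least 1, and the series diverges. ∎

## 5. Conclusion

The three theorems together give the following.

**COROLLARY.** *Let (1)–(3) hold, and let $\Lambda$ be a nondegenerate law with finite mean. The estimate converges completely at almost all $(\mu)$ $x$, for every pair $(X,Y)$ with $Y$ distributed as $\Lambda$, if and only if (7) and (8) hold. If only absolutely continuous $\mu$ are admitted, the criterion is (8). If only singular $\mu$ are admitted, it is (7).*

For an integrable kernel, $L_n$ is bounded and (8) implies (7). The criterion is then that $nh_n^d/\log n\to\infty$ and $E\{|Y|G(c|Y|)\}<\infty$ for all $c$. For a nonintegrable kernel and bounded $Y$, the criterion is $\liminf b_n/\log n>0$, which is weaker than (4).

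The functions $G$ and $F$ are easy to evaluate when $b_n/\log n$ is eventually nondecreasing. For large $y$ and $n>N(y)$ we then have $n^{y/b_n}\le N(y)+1$, so that

$$G(y)\asymp N(y),\qquad F(y)\asymp N(y)/L_{N(y)}.$$

This covers $h_n=n^{-\beta/d}$, $0<\beta<1$. In that case $N(2y)\le CN(y)$ for large $y$, and the constant $c$ plays no role. Since $G/F\asymp L_{N(y)}$, *for these bandwidths (7) and (8) are equivalent exactly when $K$ is integrable, and otherwise (7) is strictly stronger.*

As an example with $d=1$, let $K_*$ be the nonintegrable kernel of [7], equal to $1/e$ for $|x|\le e$ and to $1/(|x|\log|x|)$ elsewhere. It has $L_n\asymp\log\log(1/h_n)$. Put $p=(2-\beta)/(1-\beta)$ and $V=\log\log(16+|Y|)$. The table lists the expectations whose finiteness is necessary and sufficient. Bandwidths are specified for large $n$.

| Kernel | Bandwidth | All $\mu$ with a density | All $\mu$ |
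|---|---|---|---|
| integrable | $h_n=n^{-\beta/d}$ | $E\lvert Y\rvert^p$ | the same |
| integrable | $nh_n^d=(\log n)^a$, $a>1$ | $E\exp(c\lvert Y\rvert^{1/a})$, all $c$ | the same |
| $K_*$ | $h_n=n^{-\beta}$ | $E\{\lvert Y\rvert^p/V^{p}\}$ | $E\{\lvert Y\rvert^p/V^{p-1}\}$ |
| $K_*$ | $nh_n=\log n/\log\log n$ | $E\exp(c\lvert Y\rvert)$, all $c$ | the same |

Thus an integrable kernel on the line with $h_n=n^{-1/5}$ needs exactly a moment of order $9/4$. In the last row, the series (4) diverges for every $\alpha$, and yet a normally distributed $Y$ gives complete convergence for every $\mu$.

For ordinary sample means, the exact moment condition for complete convergence is due to Hsu and Robbins [9] and Erdős [5]. Weighted series were treated by Baum and Katz [2], and subsequences by Asmussen and Kurtz [1] and Gut [8]. The exponent $p$ in the first row is the one their results suggest for a mean of $nh_n^d$ observations. The distribution of $X$ and the tail of the kernel, which separate (7) from (8), have no counterpart there. That a nonintegrable tail can enlarge the effective sample is known from the Hilbert kernel estimate of Devroye, Györfi and Krzyżak [4]. Rates and asymptotic normality for singular $\mu$ are studied by Schafgans and Zinde-Walsh [12].

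For unbounded $Y$, distribution-free sufficient conditions for almost sure convergence were given by Zhao and Fang [14] and by Kozek, Leslie and Schuster [10]. Almost sure convergence is weaker than complete convergence, and Theorems 2 and 3 make no claim about it. Nor do our results cover bandwidth sequences that are not monotone.
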